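\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Lb}{\overline{\mathbb L}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Cones of realizations of generalized positive functions]
{The generalized positive real lemma and its maximal cones of
realizations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alpay and Lewkowicz described the complex matrix-valued generalized
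positive rational functions with no pole at infinity through cones of
not necessarily minimal realizations. Each cone is given by one
Lyapunov inclusion, bounds the number of poles in each open half
plane, and is a maximal convex set subject to the corresponding
eigenvalue bounds. We give a short self-contained proof by elementary
matrix theory. Maximality follows, for every signature at once, by
shifting one explicit singular matrix to the left and to the right.
That the cones realize all the functions follows from a least squares
problem and a single eigenvector. No inertia theorem, spectral
factorization, separation theorem or rank one decomposition lemma is
invoked. We also show that each cone is maximal among convex sets of
realizations of generalized positive functions.
\end{abstract}

\maketitle

\section{Introduction}

The Positive Real Lemma (PRL), or Kalman--Yakubovich--Popov Lemma,
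replaces an inequality at all frequencies by one inequality between
constant matrices. This note concerns the form given to it by Alpay
and Lewkowicz \cite{AL}, which allows both poles in the right half
plane and non-minimal realizations.

Write $\C_-$ and $\C_+$ for the open left and right half planes, and
$Q\succeq0$ ($Q\succ0$) when the Hermitian matrix $Q$ is positive
semidefinite (definite). A $p\times p$-valued rational function
$\Psi$ is \emph{generalized positive}, $\Psi\in\GP$, if
\[
\Psi(s)+\Psi(s)^*\succeq0
\]
for almost all $s\in i\R$, or equivalently at each point of $i\R$
other than a pole. It is \emph{positive}, $\Psi\in\PP$, if it is
analytic in $\C_+$ and satisfies the inequality there. By continuity,
$\PP\subset\GP$.

Fix $n,p\geq1$ and put $r=n+p$. Each $L\in\C^{r\times r}$
\emph{realizes} a function with no pole at infinity,
\begin{equation}\label{real}
L=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad
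\Psi(s)=C(sI-A)^{-1}B+D,\qquad A\in\C^{n\times n}.
\end{equation}
The realization is \emph{minimal} if $n$ is the McMillan degree of
$\Psi$. For a non-singular Hermitian $H$ let
\[
\Lb(H):=\{L~:~HL+L^*H\succeq0\},
\]
and let $E_\nu:=\diag\{-I_\nu,I_{r-\nu}\}$. Eigenvalues and poles are
counted with multiplicity. The main result of \cite{AL} reads as
follows.

\begin{theorem}\label{main}
Let $H=\diag\{\hat H,I_p\}$, where $\hat H\in\C^{n\times n}$ is
Hermitian, non-singular, and has $\nu$ negative eigenvalues.
\begin{itemize}
\item[(I)] Every $L\in\Lb(H)$, minimal or not, realizes a function
$\Psi\in\GP$ with at most $\nu$ poles in $\C_-$ and at most $n-\nu$
poles in $\C_+$. If $\nu=n$, then $\Psi\in\PP$.

\item[(II)] $\Lb(H)$ is a closed convex cone which contains the
inverses of its non-singular elements. Each of its elements has at
most $\nu$ eigenvalues in $\C_-$ and at most $r-\nu$ in $\C_+$.

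\item[(III)] For each $r\times r$ matrix $\tilde L\notin\Lb(H)$ there
is $L\in\Lb(H)$ such that $\tilde L+L$ has at least $\nu+1$
eigenvalues in $\C_-$ or at least $r-\nu+1$ in $\C_+$. Hence $\Lb(H)$
is a maximal convex set obeying the bounds in {\rm(II)}.

\item[(IV)] Conversely, every $p\times p$-valued rational
$\Psi\in\GP$ with no pole at infinity and of McMillan degree at most
$n$ has a realization in $\Lb(E_\mu)$ for some $\mu\in\{0,\dots,n\}$.
If $\Psi\in\PP$, one can take $\mu=n$.
\end{itemize}
\end{theorem}

Part (I) is \cite[Proposition 4.2]{AL}. Parts (I)--(III) make up
\cite[Theorem 7.3]{AL}, with maximality understood as in the paragraph
following that theorem. Part (IV) is the completeness assertion of
\cite[Proposition 7.6]{AL}. There it rests on the necessity half of
the PRL, which is quoted; here that half is proved as well.

We use the spectral theorem, continuity of eigenvalues, compactness of
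closed bounded sets, and two textbook facts on realizations, see e.g.
\cite{Ka}. First, the multiplicity of a pole of $\Psi$ in \eqref{real}
is at most its algebraic multiplicity as an eigenvalue of $A$. Second,
a rational function with no pole at infinity has a minimal
realization, and such a realization is \emph{controllable} (no proper
$A$-invariant subspace contains the range of $B$) and
\emph{observable} (no non-zero $A$-invariant subspace lies in
$\ker C$).

Section \ref{Sec:hist} compares the proof with earlier ones. Parts (I)
and (II) are proved in Section \ref{Sec:suff} and part (III) in
Section \ref{Sec:max}. Section \ref{Sec:nec} treats necessity in the
PRL, from which part (IV) is deduced in Section \ref{Sec:all}. We close
with two remarks in Section \ref{Sec:rem}.

\section{A perspective on earlier proofs}\label{Sec:hist}

For minimal realizations of $\GP$ functions the PRL is due to Anderson
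and Moore \cite{AM}, and its formulation through the matrix $L$ to
Dickinson, Delsarte, Genin and Kamp \cite{DDGK}. A history of the
subject is given in \cite{GL}. We indicate, part by part, what is
borrowed and what is saved.

\begin{itemize}
\item \emph{Sufficiency and the bounds.} In \cite{AL} the function
$\Psi$ is first shifted to make it invertible, the system pencil is
inverted blockwise, and positivity is obtained for $\Psi^{-1}$. The
bounds come from Loewy's inertia theorem \cite{Lo}. Two classical
devices replace all of this. One is the energy identity of
dissipativity theory, see \cite{W}, \cite{Ra} or
\cite[Proposition 2]{VMR}. The other is a continuity argument from
inertia theory, in the manner of Ostrowski and Schneider \cite{OS};
the resulting semidefinite bound goes back to Carlson and Schneider
\cite{CS}. We claim no novelty for either device.

\item \emph{Maximality.} Cohen and Lewkowicz
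\cite[Proposition 3.7]{CL} showed that the interior of $\Lb(H)$ is a
maximal open convex set of non-singular matrices. In
\cite[Theorem 6.1]{AL} part (III) is proved for $H=I$, by cancelling a
skew-Hermitian part, and is then transferred to general $H$ through a
similarity and multiplication by $E_\nu$. That multiplication does not
preserve the eigenvalue counts, see Example \ref{transfer}. We keep
the cancellation, aim at a singular sum, and add a counting argument.
This handles all $H$ directly, so no transfer is needed.

\item \emph{Necessity.} The classical proofs use spectral
factorization, or an optimal control problem on a space of
trajectories \cite{W,Me}. The simplest proof known to us is
Rantzer's \cite{Ra}, stated for $A$ with no eigenvalue on $i\R$. It
separates two convex sets and decomposes a semidefinite matrix into
rank one terms, each attached to a finite or infinite frequency.
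Related duality proofs appear in \cite{BV,YG}, and the recent proof in
\cite{VMR} uses separation and a rank one decomposition of
trajectories. Our argument belongs to this family, and equation
\eqref{stat} below is the one underlying Rantzer's lemma. However, we
obtain it as the normal equation of a least squares problem, for the
negative part of the very matrix $Q$ under study. Since $Q$ is negative
on the \emph{whole} range of that part, one eigenvector suffices, and
no decomposition is required. Moreover, the infinite frequency is
excluded beforehand, so the eigenvector is found by cancelling an
injective matrix. The pattern of optimizing a scaling and then
extracting one eigenvector from the optimality condition is due, to
our knowledge, to Packard and Doyle \cite{PD}, in their study of the
structured singular value.
\end{itemize}

Thus the gain over the simplest arguments known to us lies in parts
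(III) and (IV). In parts (I) and (II) it is a gain over \cite{AL},
obtained by known means.

\section{Generalized positive lemma sufficiency and bounds on inertia}
\label{Sec:suff}

\begin{observation}\label{energy}
Let $H=\diag\{\hat H,I_p\}$ with $\hat H$ Hermitian, possibly
singular, and let $Q=HL+L^*H$. If $s\in\C$, $x\in\C^n$ and
$u,y\in\C^p$ satisfy
\begin{equation}\label{mode}
z=\begin{pmatrix}x\\ u\end{pmatrix},\qquad
Lz=\begin{pmatrix}sx\\ y\end{pmatrix},
\end{equation}
then
\begin{equation}\label{id}
\tfrac12z^*Qz=\re(z^*HLz)=\re(s)\,x^*\hat Hx+\re(u^*y).
\end{equation}
When $s$ is not an eigenvalue of $A$, relation \eqref{mode} says
exactly that $x=(sI-A)^{-1}Bu$ and $y=\Psi(s)u$.
\end{observation}

\begin{lemma}\label{inertia}
Let $G$ be Hermitian and non-singular, and let $M\in\Lb(G)$. In each
of $\C_-$ and $\C_+$, the matrix $M$ has at most as many eigenvalues
as $G$.
\end{lemma}

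\begin{proof}
For $0<t\leq1$ the matrix $M_t=(1-t)M+tG$ satisfies
$GM_t+M_t^*G\succeq2tG^2\succ0$. If $M_tv=sv$ with $v\neq0$, this gives
$\re(s)\,v^*Gv>0$, so $s\notin i\R$. By continuity of eigenvalues,
$M_t$ has as many eigenvalues in each open half plane as $M_1=G$.
Since the half planes are open, these numbers cannot increase in the
limit $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, parts {\rm(I)} and {\rm(II)}]
Let $Q=HL+L^*H\succeq0$. The upper left block of $Q$ is
$\hat HA+A^*\hat H$, so Lemma \ref{inertia} applies both to $A,\hat H$
and to $L,H$. This gives the bounds on poles and on eigenvalues.

If $s$ is not an eigenvalue of $A$, then \eqref{id} gives, for every
$u$,
\[
\re\big(u^*\Psi(s)u\big)\geq-\re(s)\,x^*\hat Hx,
\qquad x=(sI-A)^{-1}Bu.
\]
The right side vanishes for $s\in i\R$, so $\Psi\in\GP$. If $\nu=n$,
then $A$ has no eigenvalue in $\C_+$ and the right side is
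non-negative there, so $\Psi\in\PP$.

Finally, $Q$ is a real-linear function of $L$, so $\Lb(H)$ is a closed
convex cone. For invertible $L$ we have
$HL^{-1}+(L^{-1})^*H=(L^{-1})^*QL^{-1}\succeq0$.
\end{proof}

\section{Maximality of convex invertible cones of realizations}
\label{Sec:max}

The idea is that a zero eigenvalue can be pushed into either half
plane, and is therefore counted twice. From now on $\|\cdot\|$ is the
Frobenius norm.

\begin{proof}[Proof of Theorem \ref{main}, part {\rm(III)}]
Write $H\tilde L=S+T$ with $S$ Hermitian and $T$ skew-Hermitian. As
$\tilde L\notin\Lb(H)$, the least eigenvalue of $S$ is a negative
number $-\beta$. Put
\[
\epsilon=\beta/\|H\|,\qquad L_\pm=H^{-1}(\beta I-T)\pm\epsilon I.
\]
The Hermitian part of $HL_\pm$ is $\beta I\pm\epsilon H\succeq0$, so
$L_\pm\in\Lb(H)$. Moreover,
\[
\tilde L+L_\pm=M\pm\epsilon I,\qquad\text{where}\quad
M=H^{-1}(S+\beta I)\quad\text{is singular}.
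\]
Let $M$ have $a$ eigenvalues with $\re s\leq0$ and $b$ eigenvalues with
$\re s\geq0$. Zero is counted in both, so $a+b\geq r+1$. Hence
$a\geq\nu+1$ or $b\geq r-\nu+1$. Now $M-\epsilon I$ has at least $a$
eigenvalues in $\C_-$, and $M+\epsilon I$ has at least $b$ in $\C_+$,
so one of $L_\pm$ is the required $L$. A convex set containing
$\Lb(H)$ and $\tilde L$ contains $\frac12(\tilde L+L)$, and thus
violates the bounds in (II).
\end{proof}

This completes the proof of \cite[Proposition 4.2 and Theorem 7.3]{AL}.
The next example shows why we did not reduce to the case $H=I$.

\begin{example}\label{transfer}
Let $n=p=\nu=1$, $H=\diag\{-1,1\}$ and $\tilde L=-H$. Multiplication by
$H$ carries $\Lb(H)$ to $\Lb(I)$ and $\tilde L$ to $-I$. The
construction in \cite[Theorem 6.1]{AL} adds $\frac12I$ to $-I$, and the
sum violates the bounds for $\Lb(I)$. Carried back, however, this sum
is $-\frac12H$, which has one eigenvalue in each half plane and obeys
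the bounds for $\Lb(H)$. The proof above gives $M=0$ and the sums
$\pm\epsilon I$, both of which violate them.
\end{example}

Pole counts alone cannot make $\Lb(H)$ maximal, since they do not
depend on $D$. Generalized positivity does. The following complement,
which is not needed for Theorem \ref{main}, is identity \eqref{id}
read backwards.

\begin{proposition}\label{maxGP}
Let $H$ be as in Theorem \ref{main}. Then $\Lb(H)$ is maximal among
the convex sets of $r\times r$ matrices all of whose elements realize
$p\times p$-valued $\GP$ functions.
\end{proposition}

\begin{proof}
Let $L\notin\Lb(H)$ be partitioned as in \eqref{real}. Choose
$z=\binom xu$ with $\re(z^*HLz)<0$; after a small perturbation,
$u\neq0$. Choose $s\in i\R$ which is not an eigenvalue of $A$, and
$K\in\C^{n\times p}$ with $Ku=sx-Ax-Bu$. Put
\[
N=\begin{pmatrix}0&K\\ -K^*\hat H&0\end{pmatrix}.
\]
Then $HN$ is skew-Hermitian, so $N\in\Lb(H)$. The matrix $L+N$ has
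upper left block $A$ and satisfies \eqref{mode} for some $y$. By
\eqref{id}, the function $\Phi$ it realizes has
$\re(u^*\Phi(s)u)=\re(z^*HLz)<0$. Hence $\frac12(L+N)$, which realizes
$w\mapsto\frac12\Phi(2w)$, does not realize a $\GP$ function.
\end{proof}

\section{Generalized positive lemma necessity and least squares}
\label{Sec:nec}

Throughout this section the realization $L$ in \eqref{real} is
minimal. We first record two standard consequences of minimality. For
Hermitian $P\in\C^{n\times n}$ put
\[
\Lambda(P):=\diag\{P,0_p\}\,L+L^*\diag\{P,0_p\},\qquad
Q(P):=\diag\{P,I_p\}\,L+L^*\diag\{P,I_p\},
\]
so that $Q(P)=Q(0)+\Lambda(P)$.

\begin{lemma}\label{kernel}
If $\Lambda(P)\succeq0$, then $P=0$. If $Q(P)\succeq0$, then $P$ is
non-singular.
\end{lemma}

\begin{proof}
Let $G$ be Hermitian with $GL+L^*G\succeq0$. If $Gz=0$, then
$z^*(GL+L^*G)z=0$, hence $(GL+L^*G)z=0$, that is, $GLz=0$. So $\ker G$
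is $L$-invariant. For $G=\diag\{P,0_p\}$ this says that $\ker P$ is
$A$-invariant and contains the range of $B$. For $G=\diag\{P,I_p\}$ it
says that $\ker P$ is $A$-invariant and lies in $\ker C$. Apply
controllability and observability, respectively.
\end{proof}

\begin{lemma}\label{limit}
Suppose that $\Psi\in\GP$ and $\re s=0$, or that $\Psi\in\PP$ and
$\re s\geq0$. Then \eqref{mode} implies $\re(u^*y)\geq0$.
\end{lemma}

\begin{proof}
If $s$ is not an eigenvalue of $A$, then $y=\Psi(s)u$ and the claim is
clear. In general, $z$ lies in the kernel of $R(s)=(A-sI\quad B)$. By
controllability $R(s)$ has full row rank for every $s$, so the
projection $\Pi=I-R^*(RR^*)^{-1}R$ onto its kernel is continuous in
$s$. Apply the first case to $\Pi(s+i\tau)z$ at the point $s+i\tau$,
for small real $\tau\neq0$, and let $\tau\to0$.
\end{proof}

We now take the $\hat H$ which comes closest to satisfying the
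Lyapunov inclusion, and show that it satisfies it.

\begin{proposition}\label{nec}
Let $L$ be a minimal realization of $\Psi\in\GP$.
\begin{itemize}
\item[(I)] $Q(\hat H)\succeq0$ for some non-singular Hermitian $\hat H$.
\item[(II)] If $\Psi\in\PP$, then every such $\hat H$ is negative
definite.
\end{itemize}
\end{proposition}

\begin{proof}
(I) Let $d(\cdot)$ denote the distance to the cone of positive
semidefinite matrices. By Lemma \ref{kernel}, $d(\Lambda(P))$ has a
positive minimum $c$ on the sphere $\|P\|=1$. Therefore
$d(Q(P))\geq c\|P\|-\|Q(0)\|$ for all $P$, and $d(Q(P))$ attains its
minimum at some $P=\hat H$.

Suppose that $Q=Q(\hat H)$ is not positive semidefinite. Split it into
its positive and negative parts,
\[
Q=Q_+-WW^*,\qquad W=\begin{pmatrix}X\\ U\end{pmatrix},
\]
where $X$ has $n$ rows, and the columns of $W$ are suitably scaled
orthogonal eigenvectors for the negative eigenvalues of $Q$. Then
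$-W^*QW\succ0$. Also $d(Q)=\|WW^*\|$, because a positive semidefinite
matrix has a non-negative diagonal in an eigenbasis of $Q$. By the
choice of $\hat H$, every Hermitian $P$ satisfies
\[
\|WW^*\|\leq d\big(Q+\Lambda(P)\big)\leq\|\Lambda(P)-WW^*\|.
\]
Thus $WW^*$ is orthogonal to the range of $\Lambda$. With $Y=AX+BU$,
this reads $\tr\big(P(YX^*+XY^*)\big)=0$ for all Hermitian $P$, that
is,
\begin{equation}\label{stat}
YX^*+XY^*=0.
\end{equation}

Letting $s\to\infty$ along $i\R$ gives $D+D^*\succeq0$. If $Xv=0$, then
$v^*W^*QWv=(Uv)^*(D+D^*)Uv\geq0$, so $v=0$. Hence $X$ is injective.
Multiplying \eqref{stat} on the right by $X(X^*X)^{-1}$ shows that
$Y=XT$ for a square matrix $T$. Now \eqref{stat} becomes
$X(T+T^*)X^*=0$, so $T$ is skew-Hermitian.

Take an eigenvector, $Tv=sv$ with $s\in i\R$. Since $Yv=sXv$, the
vector $z=Wv$ satisfies \eqref{mode}, and \eqref{id} gives
$\re(u^*y)=\frac12z^*Qz<0$. This contradicts Lemma \ref{limit}. So
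$Q\succeq0$, and $\hat H$ is non-singular by Lemma \ref{kernel}.

(II) As $D+D^*\succeq0$, we can define $K=-(I+D)^{-1}C$ and
$A_{\rm cl}=A+BK$. For any $x$ put $u=Kx$ and $z=\binom xu$. Then
\[
Lz=\begin{pmatrix}A_{\rm cl}x\\ -u\end{pmatrix},\qquad
0\leq\tfrac12z^*Q(\hat H)z=\re(x^*\hat HA_{\rm cl}x)-u^*u,
\]
so $A_{\rm cl}\in\Lb(\hat H)$. If $A_{\rm cl}x=sx$ with $\re s\geq0$,
then Lemma \ref{limit} with $y=-u$ gives $u=0$. Thus $Ax=sx$ and
$Cx=0$, and $x=0$ by observability. Hence $A_{\rm cl}$ has $n$
eigenvalues in $\C_-$, and by Lemma \ref{inertia} so does $\hat H$.
\end{proof}

\section{Construction of realizations of prescribed dimension}
\label{Sec:all}

\begin{proof}[Proof of Theorem \ref{main}, part {\rm(IV)}]
Let $L_0$ be a minimal realization of $\Psi$, of state dimension
$q\leq n$, and let $\hat H_0$ be given by Proposition \ref{nec}. (If
$q=0$, then $\hat H_0$ is void and the inclusion is $D+D^*\succeq0$.)
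Put
\[
L=\diag\{0_{n-q},L_0\},\qquad \hat H=\diag\{-I_{n-q},\hat H_0\},\qquad
H=\diag\{\hat H,I_p\}.
\]
Then $L$ realizes $\Psi$ and lies in $\Lb(H)$. Let $\mu$ be the number
of negative eigenvalues of $\hat H$; it equals $n$ if $\Psi\in\PP$.
Choose $V=\diag\{\hat V,I_p\}$ with $V^*HV=E_\mu$. The matrix
$L_1=V^{-1}LV$ also realizes $\Psi$, and
$E_\mu L_1+L_1^*E_\mu=V^*(HL+L^*H)V\succeq0$.
\end{proof}

The construction procedure of \cite[Section 7]{AL}, and its
description of each cone as a replica of the positive one, follow at
once.

\begin{corollary}
The $p\times p$-valued rational $\GP$ functions with no pole at
infinity and of McMillan degree at most $n$ are exactly those realized
by the $r\times r$ matrices
\[
L=E_\nu(S+T),\qquad S\succeq0,\quad T=-T^*,\quad 0\leq\nu\leq n.
\]
The choice $\nu=n$ yields exactly the positive ones among them, and
$L\mapsto E_nE_\nu L$ is a bijection of $\Lb(E_\nu)$ onto $\Lb(E_n)$.
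\end{corollary}

\begin{proof}
We have $E_\nu^2=I$, and $L\in\Lb(E_\nu)$ means that $E_\nu L$ has a
positive semidefinite Hermitian part. Apply parts (I) and (IV) of
Theorem \ref{main}.
\end{proof}

The cones account for every such function, but not for every
non-minimal realization of it.

\begin{example}
The matrix $L=\left(\begin{smallmatrix}0&0\\ 1&0\end{smallmatrix}\right)$
realizes $\Psi=0$. For every real $h$ and $H=\diag\{h,1\}$, the matrix
$HL+L^*H=\left(\begin{smallmatrix}0&1\\ 1&0\end{smallmatrix}\right)$
is indefinite. So minimality cannot be dropped from Proposition
\ref{nec}. The discrete time version of this example appears in
\cite[Section 1.1.4]{Me}.
\end{example}

\section{Concluding remarks}\label{Sec:rem}

\noindent
1. Real realizations.\\
If $L$ in Proposition \ref{nec} is real, then $\hat H$ can be taken
real. Indeed, the entrywise conjugate of $\hat H$ also satisfies the
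inclusion, hence so does the average of the two, and this average is
non-singular by Lemma \ref{kernel}.

\medskip\noindent
2. Scope.\\
The paper \cite{AL} also contains a Riccati reformulation of the
inclusion and an application to static output feedback. They are not
part of Theorem \ref{main}, and we have neither used nor reproved them.

\begin{thebibliography}{99}

\bibitem{AL} D. Alpay and I. Lewkowicz, ``The positive real lemma and
construction of all realizations of generalized positive rational
functions'', arXiv:1010.3548, 2010. Statement numbers refer to the
preprint.

\bibitem{AM} B.D.O. Anderson and J.B. Moore, ``Algebraic structure of
generalized positive real matrices'', \emph{SIAM J. Control} 6 (1968),
615--624.

\bibitem{BV} V. Balakrishnan and L. Vandenberghe, ``Semidefinite
programming duality and linear time-invariant systems'', \emph{IEEE
Trans. Automat. Control} 48 (2003), 30--41.

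\bibitem{CS} D. Carlson and H. Schneider, ``Inertia theorems for
matrices: the semidefinite case'', \emph{J. Math. Anal. Appl.} 6
(1963), 430--446.

\bibitem{CL} N. Cohen and I. Lewkowicz, ``Convex invertible cones and
the Lyapunov equation'', \emph{Linear Algebra Appl.} 250 (1997),
105--131.

\bibitem{DDGK} B. Dickinson, Ph. Delsarte, Y. Genin and Y. Kamp,
``Minimal realizations of pseudo-positive and pseudo-bounded rational
matrices'', \emph{IEEE Trans. Circuits Syst.} 32 (1985), 603--605.

\bibitem{GL} S.V. Gusev and A.L. Likhtarnikov,
``Kalman--Popov--Yakubovich lemma and the $S$-procedure: a historical
essay'', \emph{Autom. Remote Control} 67 (2006), 1768--1810.

\bibitem{Ka} T. Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

\bibitem{Lo} R. Loewy, ``An inertia theorem for Lyapunov's equation and
the dimension of a controllability space'', \emph{Linear Algebra Appl.}
260 (1997), 1--7.

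\bibitem{Me} A. Megretski, ``KYP lemma for non-strict inequalities and
the associated minimax theorem'', arXiv:1008.2552, 2010.

\bibitem{OS} A. Ostrowski and H. Schneider, ``Some theorems on the
inertia of general matrices'', \emph{J. Math. Anal. Appl.} 4 (1962),
72--84.

\bibitem{PD} A. Packard and J. Doyle, ``The complex structured singular
value'', \emph{Automatica} 29 (1993), 71--109.

\bibitem{Ra} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma'',
\emph{Systems Control Lett.} 28 (1996), 7--10.

\bibitem{VMR} E. Vladu, A. Megretski and A. Rantzer, ``On integral
linear constraints on convex cones'', arXiv:2604.01511, 2026.

\bibitem{W} J.C. Willems, ``Least squares stationary optimal control
and the algebraic Riccati equation'', \emph{IEEE Trans. Automat.
Control} 16 (1971), 621--634.

\bibitem{YG} S. You and A. Gattami, ``$H_\infty$ analysis revisited'',
arXiv:1412.6160, 2014.

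\end{thebibliography}

\end{document}
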